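\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Sf}{\widehat{\Sigma}_{f_1}}
\newcommand{\Sh}{\widehat{\Sigma}_{h_1}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tz}{\widetilde{z}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
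\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Short Convergence Analysis of Generalized ADMM with Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized alternating direction method of multipliers (ADMM) with majorization of Li, Zhang \& Xiao [{\tt arXiv:2204.01315}] solves linearly constrained convex problems with two ``nonsmooth + smooth'' blocks. Its convergence theorem consists of a descent inequality and, under a summability condition, convergence to a Karush-Kuhn-Tucker point for every relaxation factor in $(0,2)$. This paper gives a short, self-contained proof of both statements. The proof expands one square and applies one elementary gradient inequality. It needs no generalized Hessians, pseudoinverses or fixed-point theory, and it removes a positive definiteness assumption from the theorem. Finally, we show that the summability condition is automatic for relaxation factors below $3/2$ and cannot be dropped for factors close to $2$.
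\end{abstract}

\noindent{\bf Key words.} composite convex programming, generalized ADMM, majorization, over-relaxation, global convergence

\section{Introduction}\label{sec1}
Let $\mathbb X$, $\mathbb Y$ and $\mathbb Z$ be finite dimensional real inner product spaces. This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb X,\,y\in\mathbb Y}\ \big\{f_1(x)+f_2(x)+h_1(y)+h_2(y)\ \big|\ \cA^*x+\cB^*y=c\big\}.
\end{equation}
Here $f_1,h_1$ are real-valued convex functions whose gradients are Lipschitz continuous, $f_2,h_2$ are closed proper convex functions, $\cA^*,\cB^*$ are the adjoints of linear maps $\cA:\mathbb Z\to\mathbb X$ and $\cB:\mathbb Z\to\mathbb Y$, and $c\in\mathbb Z$.

The classical alternating direction method of multipliers (ADMM), see Gabay \& Mercier \cite{GM}, minimizes the augmented Lagrangian of \eqref{prob} over one block at a time. Eckstein \& Bertsekas \cite{EB} interpreted it as a proximal point method and so introduced a relaxation factor $\rho\in(0,2)$. Chen \cite{Chen} rewrote their scheme so that all variables are relaxed together, and Xiao et al.\ \cite{XCL} added semi-proximal terms. When $f_1$ and $h_1$ are not quadratic, the subproblems become easier if these functions are replaced by quadratic upper models, as in Li, Sun \& Toh \cite{LST} and Qin et al.\ \cite{QXL}. Li, Zhang \& Xiao \cite{LZX} made this replacement in the method of \cite{XCL} and called the result G-ADMM-M. Their main result \cite[Theorem 3.1]{LZX} gives a one-parameter family of descent inequalities, and asserts convergence to a Karush-Kuhn-Tucker (KKT) point when certain majorization errors are summable. Its proof goes through two identities for cross terms, a chain of function value estimates, Clarke's mean value theorem, and separate boundedness and limit arguments for each variable.

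A second line of analysis is operator-theoretic. Sun et al.\ \cite{SYZZ} identified the method of \cite{XCL} with a degenerate proximal point method in the sense of Bredies et al.\ \cite{BCLN}. Recently, Zhang, Liu \& Zhang \cite{ZLZ} extended this view to majorization and proved convergence of the iteration with $\rho=1$ \cite[Theorem 3.7]{ZLZ}, before turning to Halpern acceleration. They establish the Lipschitz continuity of a degenerate resolvent, a range condition for gradient differences, and cocoercivity in a pseudoinverse metric, and deduce that the iteration map is nonexpansive in a seminorm. For the full statement of \cite[Theorem 3.1]{LZX} we know of no earlier proof besides the original one.

The purpose of this paper is to prove that full statement with less work than either approach. Three observations make this possible.
\begin{itemize}
\item[(i)] Up to one inner product, the Lyapunov function $\Psi_k$ of \cite{LZX} is the squared seminorm of a vector that moves by $\rho$ times a residual. Its decrease is therefore found by expanding one square.
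\item[(ii)] A single inequality, Lemma \ref{lemgrad}, supplies every estimate needed for the gradients. It holds for singular majorizing operators, so their kernels need no separate treatment.
\item[(iii)] Up to a vanishing error, $\sqrt{\Psi_k}$ is the distance from the iterate to a KKT point in a true norm. Boundedness and convergence thus follow for all variables at once.
\end{itemize}
Several ingredients are borrowed. The quantities $\Psi_k,\delta_k,\xi_k$ come from \cite{LZX}, and our Lemmas \ref{lemdesc} and \ref{lemstep}, which we prove from scratch, correspond to Lemmas 2.5 and 3.1 there. The variable $u^k$ below is the Douglas-Rachford variable of \cite{EB}, and the seminorm in (i) is that of \cite{SYZZ,ZLZ}, applied with the $x$-index shifted by one. Lemma \ref{lemgrad} is a known three-point inequality, see \cite[Lemma B.1]{Val} and \cite{ZWZ}; it is also used in \cite{ZLZ}. The last step of the convergence proof is the argument of Opial \cite{Opial}.

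Section \ref{sec2} recalls the algorithm and proves its basic descent property. Section \ref{sec3} proves the theorem. Section \ref{sec4}, which the proof does not need, examines the summability condition, and Section \ref{sec5} concludes.

\section{A generalized ADMM with majorization}\label{sec2}
For a self-adjoint operator $\mathcal G\succeq0$ we write $\|w\|_{\mathcal G}^2:=\langle w,\mathcal Gw\rangle$. From convex analysis we use the first-order optimality condition, and the fact that the subdifferential of a closed proper convex function is monotone and has a closed graph \cite[Sections 23 and 24]{Rock}. Fix self-adjoint operators $\Sf\succeq\Sigma_{f_1}\succeq0$ such that, for all $x,x'\in\mathbb X$,
\begin{equation}\label{major}
\tfrac12\|x-x'\|^2_{\Sigma_{f_1}}\le D(x,x'):=f_1(x)-f_1(x')-\langle\nabla f_1(x'),x-x'\rangle\le\tfrac12\|x-x'\|^2_{\Sf},
\end{equation}
and operators $\Sh\succeq\Sigma_{h_1}\succeq0$ with the same property for $h_1$. Let $\mathbb W^*$ be the set of solutions $\bar\omega=(\bar x,\bar y,\bar z)$ of the KKT system
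\begin{equation}\label{kkt}
-\cA\bar z\in\partial f_2(\bar x)+\nabla f_1(\bar x),\qquad
-\cB\bar z\in\partial h_2(\bar y)+\nabla h_1(\bar y),\qquad
\cA^*\bar x+\cB^*\bar y=c.
\end{equation}
For such a point, $(\bar x,\bar y)$ is feasible and minimizes the Lagrangian with multiplier $\bar z$. By weak duality, $(\bar x,\bar y)$ solves \eqref{prob} and $\bar z$ solves the dual problem.

\begin{assumption}\label{assum}
The set $\mathbb W^*$ is nonempty.
\end{assumption}

This is among the hypotheses of \cite[Theorem 3.1]{LZX}. The constraint qualification also imposed there will not be needed. Up to additive constants in the subproblems, the algorithm of \cite{LZX} reads as follows.

\begin{framed}
\noindent{\bf Algorithm: G-ADMM-M.}
\vskip 1mm\hrule\vskip 1mm
\noindent{\bf Step 0.} Fix $\sigma>0$, $\rho\in(0,2)$ and self-adjoint $\cS,\cT\succeq0$. Put $\cP:=\Sf+\cS$ and $\cQ:=\Sh+\cT$, and require
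\[
\cF:=\cP+\sigma\cA\cA^*\succ0,\qquad \cH:=\cQ+\sigma\cB\cB^*\succ0 .
\]
Starting from $\widetilde\omega^0=(\tx^0,\ty^0,\tz^0)$, perform Steps 1 and 2 for $k=0,1,\dots$

\smallskip
\noindent{\bf Step 1.} Obtain $\omega^k=(x^k,y^k,z^k)$ from
\[
\left\{\begin{aligned}
x^k&=\argmin_x\big\{f_2(x)+\langle\nabla f_1(\tx^k)+\cA\tz^k,x\rangle+\tfrac\sigma2\|\cA^*x+\cB^*\ty^k-c\|^2+\tfrac12\|x-\tx^k\|_{\cP}^2\big\},\\
z^k&=\tz^k+\sigma(\cA^*x^k+\cB^*\ty^k-c),\\
y^k&=\argmin_y\big\{h_2(y)+\langle\nabla h_1(\ty^k)+\cB z^k,y\rangle+\tfrac\sigma2\|\cA^*x^k+\cB^*y-c\|^2+\tfrac12\|y-\ty^k\|_{\cQ}^2\big\}.
\end{aligned}\right.
\]
{\bf Step 2.} Set $\widetilde\omega^{k+1}=\widetilde\omega^k+\rho(\omega^k-\widetilde\omega^k)$.
\end{framed}

In terms of the residuals
\[
p^k:=x^k-\tx^k,\qquad q^k:=y^k-\ty^k,\qquad r^k:=\cA^*x^k+\cB^*y^k-c,
\]
the optimality conditions of the two subproblems are
\begin{equation}\label{opt}
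\begin{aligned}
a^k&:=-\cA z^k-\cP p^k\in\partial f_2(x^k)+\nabla f_1(\tx^k),\\
b^k&:=-\cB(z^k+\sigma r^k)-\cQ q^k\in\partial h_2(y^k)+\nabla h_1(\ty^k).
\end{aligned}
\end{equation}
The gradients and subgradients in \eqref{opt} are taken at different points. The first lemma bounds the resulting loss of monotonicity.

\begin{lemma}\label{lemgrad}
For all $x,x',w\in\mathbb X$,
\begin{equation}\label{grad}
\langle\nabla f_1(x)-\nabla f_1(x'),w\rangle\ge-\tfrac14\|x-x'-w\|^2_{\Sf}.
\end{equation}
In particular, $\|\nabla f_1(x)-\nabla f_1(x')\|^2\le L\|x-x'\|^2_{\Sf}$ whenever $L>0$ and $\Sf\preceq L\cI$. The same statements hold for $h_1$ and $\Sh$.
\end{lemma}
\begin{proof}
Put $g:=\nabla f_1(x)-\nabla f_1(x')$ and $m_\pm:=\frac12(x+x'\pm w)$. By the definition of $D$,
\[
\langle g,w\rangle=D(m_+,x')+D(m_-,x)-D(m_+,x)-D(m_-,x').
\]
By \eqref{major}, the first two values of $D$ are nonnegative and each of the last two is at most $\frac18\|x-x'-w\|^2_{\Sf}$. This proves \eqref{grad}. Taking $w=-g/L$ gives $\frac1L\|g\|^2\le\frac12\|x-x'\|^2_{\Sf}+\frac1{2L}\|g\|^2$, which is the second claim.
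\end{proof}

Given $\bar\omega\in\mathbb W^*$, a subscript $e$ denotes the error with respect to $\bar\omega$, so that $x_e^k=x^k-\bar x$, $\tx^k_e=\tx^k-\bar x$, and so on. Define
\begin{align*}
\Psi_k&:=\tfrac1{\sigma\rho}\|z_e^k+\sigma(\rho-1)\cA^*x_e^k\|^2+\sigma(2-\rho)\|\cA^*x_e^k\|^2+\tfrac1\rho\|\tx_e^{k+1}\|_{\cP}^2+\tfrac1\rho\|\ty_e^k\|_{\cQ}^2,\\
\xi_k&:=\|p^{k+1}\|^2_{\Sf}+\|q^k\|^2_{\Sh},\qquad
R_k:=\|p^{k+1}\|_{\cP}^2+\|q^k\|_{\cQ}^2+\sigma\|r^k\|^2 .
\end{align*}

\begin{lemma}\label{lemdesc}
For every $\bar\omega\in\mathbb W^*$ and $k\ge0$,
\begin{equation}\label{desc}
\Psi_k-\Psi_{k+1}\ge(2-\rho)R_k-\tfrac12\xi_k .
\end{equation}
\end{lemma}
\begin{proof}
Let $u^k:=\sigma^{-1}\tz_e^k+\cB^*\ty_e^k$. The $z$-update, the relation $r^k=\cA^*x_e^k+\cB^*y_e^k$ and Step 2 give, in this order,
\begin{equation}\label{uk}
u^k=\sigma^{-1}z_e^k-\cA^*x_e^k,\qquad u^k+r^k=\sigma^{-1}z_e^k+\cB^*y_e^k,\qquad u^{k+1}=u^k+\rho r^k .
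\end{equation}
Put $v^k:=(\tx_e^{k+1},\ty_e^k,u^k)$, $d^k:=(p^{k+1},q^k,r^k)$ and $\cM:=\Diag(\cP,\cQ,\sigma\cI)$. Then $v^{k+1}=v^k+\rho d^k$ and, because $(\rho-1)^2+\rho(2-\rho)=1$,
\begin{equation}\label{key}
\Psi_k=\tfrac1\rho\|v^k\|_{\cM}^2+2\langle z_e^k,\cA^*x_e^k\rangle .
\end{equation}
Expanding $\|v^k+\rho d^k\|_{\cM}^2$ and using $\|d^k\|_{\cM}^2=R_k$, we obtain
\begin{align*}
\Psi_k-\Psi_{k+1}&=(2-\rho)R_k-2\langle v^k+d^k,\cM d^k\rangle+2\langle z_e^k,\cA^*x_e^k\rangle-2\langle z_e^{k+1},\cA^*x_e^{k+1}\rangle\\
&=(2-\rho)R_k+2\langle a^{k+1}+\cA\bar z,x_e^{k+1}\rangle+2\langle b^k+\cB\bar z,y_e^k\rangle .
\end{align*}
The second equality holds because $v^k+d^k=(x_e^{k+1},y_e^k,u^k+r^k)$ and, by \eqref{uk},
\[
\sigma\langle u^k+r^k,r^k\rangle=\langle z_e^k,\cA^*x_e^k\rangle+\langle z_e^k+\sigma r^k,\cB^*y_e^k\rangle .
\]
Now compare \eqref{opt} with \eqref{kkt}. The monotonicity of $\partial f_2$ and \eqref{grad} yield
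\[
\langle a^{k+1}+\cA\bar z,x_e^{k+1}\rangle\ge\langle\nabla f_1(\tx^{k+1})-\nabla f_1(\bar x),x_e^{k+1}\rangle\ge-\tfrac14\|p^{k+1}\|^2_{\Sf}.
\]
Likewise $\langle b^k+\cB\bar z,y_e^k\rangle\ge-\frac14\|q^k\|^2_{\Sh}$, and \eqref{desc} follows.
\end{proof}

\section{Convergence analysis}\label{sec3}
The two lemmas above suffice for convergence. The descent inequality of \cite{LZX} also involves the mixed residual $s^k:=\cA^*x^k+\cB^*y^{k-1}-c$, and to control it we compare two consecutive $x$-steps.

\begin{lemma}\label{lemstep}
For every $k\ge0$,
\[
E_k:=\|p^k\|_{\cP}^2+\sigma\|r^k\|^2-\sigma\|s^{k+1}\|^2-\tfrac{2-\rho}\rho\|x^{k+1}-x^k\|_{\cF}^2\ \ge\ 0 .
\]
\end{lemma}
\begin{proof}
Let $\Delta:=x^{k+1}-x^k$. By \eqref{uk} and Step 2, $z^{k+1}-z^k=\sigma(\cA^*\Delta+\rho r^k)$ and $p^{k+1}-p^k=\Delta-\rho p^k$. Hence $a^{k+1}-a^k=\rho\cP p^k-\rho\sigma\cA r^k-\cF\Delta$. The monotonicity of $\partial f_2$, and \eqref{grad} with $w=\rho\Delta$, give
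\[
\langle a^{k+1}-a^k,\Delta\rangle\ge\langle\nabla f_1(\tx^{k+1})-\nabla f_1(\tx^k),\Delta\rangle\ge-\tfrac\rho4\|p^k-\Delta\|^2_{\Sf}\ge-\tfrac\rho2\|p^k-\Delta\|_{\cP}^2 .
\]
Multiplying by $2/\rho$ and using $s^{k+1}=r^k+\cA^*\Delta$, we find
\begin{align*}
\tfrac2\rho\|\Delta\|_{\cF}^2&\le\|p^k-\Delta\|_{\cP}^2+2\langle\cP p^k,\Delta\rangle-2\sigma\langle r^k,\cA^*\Delta\rangle\\
&=\|p^k\|_{\cP}^2+\sigma\|r^k\|^2-\sigma\|s^{k+1}\|^2+\|\Delta\|_{\cF}^2 .\qedhere
\end{align*}
\end{proof}

For $\lambda\in[0,1]$ and $k\ge1$, the remaining quantities in the theorem are
\begin{align*}
\Phi_k&:=\Psi_k+(2-\rho)\|p^k\|_{\cP}^2+\sigma(1-\lambda)(2-\rho)\|s^k\|^2,\\
\delta_k&:=\tfrac12\|p^{k+1}\|^2_{\Sigma_{f_1}}+\tfrac12\|q^k\|^2_{\Sigma_{h_1}}+(2-\rho)\Big(\|q^k\|_{\cQ}^2+(1-\lambda)\|p^k\|_{\cP}^2+\sigma(2\lambda-1)\|s^{k+1}\|^2\\
&\hspace{3.6cm}+\tfrac{\sigma(1-\lambda)}2\|\cB^*(y^k-y^{k-1})\|^2+\tfrac{\lambda(2-\rho)}\rho\|x^{k+1}-x^k\|_{\cF}^2\Big).
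\end{align*}
The following result contains \cite[Theorem 3.1]{LZX}, where part (b) carries the additional assumption $\Sh+\cT\succ0$.

\begin{theorem}\label{main}
Let Assumption \ref{assum} hold, and run Algorithm G-ADMM-M with any $\sigma>0$ and $\rho\in(0,2)$.
\begin{itemize}
\item[\rm(a)] For every $\bar\omega\in\mathbb W^*$, $\lambda\in[0,1]$ and $k\ge1$,
\[
\Phi_k-\Phi_{k+1}\ge\delta_k-\xi_k .
\]
\item[\rm(b)] If $\sum_k\xi_k<+\infty$, then $\{\omega^k\}$ converges to a point of $\mathbb W^*$. Thus $\{(x^k,y^k)\}$ converges to a solution of \eqref{prob}, and $\{z^k\}$ to a solution of its dual.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Since $\cB^*(y^k-y^{k-1})=r^k-s^k$, the squared norm of this vector is $2\|r^k\|^2+2\|s^k\|^2-\|r^k+s^k\|^2$. Substituting this into $\delta_k$ and collecting terms gives
\begin{align*}
\Phi_k-\Phi_{k+1}-\delta_k+\xi_k={}&\Big[\Psi_k-\Psi_{k+1}-(2-\rho)R_k+\tfrac12\xi_k\Big]+\tfrac12\Big[\xi_k-\|p^{k+1}\|^2_{\Sigma_{f_1}}-\|q^k\|^2_{\Sigma_{h_1}}\Big]\\
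&+(2-\rho)\Big[\lambda E_k+\tfrac{\sigma(1-\lambda)}2\|r^k+s^k\|^2\Big].
\end{align*}
The first bracket is nonnegative by Lemma \ref{lemdesc}, the second because $\Sf\succeq\Sigma_{f_1}$ and $\Sh\succeq\Sigma_{h_1}$, and the third by Lemma \ref{lemstep}.

(b) Let $\bar\omega\in\mathbb W^*$. By \eqref{desc}, the nonnegative sequence $\Psi_k+\frac12\sum_{j\ge k}\xi_j$ decreases by at least $(2-\rho)R_k$ at step $k$. Hence $\Psi_k$ converges and $R_k\to0$. For $\omega=(x,y,z)$, define a seminorm $N$ by
\[
N(\omega)^2:=\tfrac1{\sigma\rho}\|z+\sigma(\rho-1)\cA^*x\|^2+\sigma(2-\rho)\|\cA^*x\|^2+\tfrac1\rho\|x\|_{\cP}^2+\tfrac1\rho\|y\|_{\cQ}^2+\|\cA^*x+\cB^*y\|^2 .
\]
It is a norm: $N(\omega)=0$ forces $\cA^*x$, $z$, $\cB^*y$, $\cP x$ and $\cQ y$ to vanish, hence also $\cF x$ and $\cH y$. Since $\tx_e^{k+1}=x_e^k+(\rho-1)p^k$ and $\ty_e^k=y_e^k-q^k$, the triangle inequality gives
\[
\big|N(\omega^k-\bar\omega)-\sqrt{\Psi_k}\,\big|^2\le\tfrac{(\rho-1)^2}\rho\|p^k\|_{\cP}^2+\tfrac1\rho\|q^k\|_{\cQ}^2+\|r^k\|^2\longrightarrow0 .
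\]
Therefore $N(\omega^k-\bar\omega)$ converges for every $\bar\omega\in\mathbb W^*$.

In particular, $\{\omega^k\}$ is bounded and has a cluster point $\omega^*$. From $R_k\to0$ we see that $\cP p^k$, $\cQ q^k$ and $r^k$ tend to zero. By the second claim of Lemma \ref{lemgrad}, so do $\nabla f_1(\tx^k)-\nabla f_1(x^k)$ and $\nabla h_1(\ty^k)-\nabla h_1(y^k)$. As $\partial f_2$ and $\partial h_2$ have closed graphs, we may pass to the limit along a subsequence in \eqref{opt} and in the definition of $r^k$, and we get $\omega^*\in\mathbb W^*$. Then $N(\omega^k-\omega^*)$ converges and has a subsequence tending to zero, so $\omega^k\to\omega^*$.
\end{proof}

\section{The summability condition}\label{sec4}
The hypothesis of Theorem \ref{main}(b) refers to the iterates. Lemma \ref{lemdesc} shows that it holds automatically in the relaxation range familiar from forward-backward splitting, see for example \cite{CKCH}.

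\begin{corollary}\label{cor}
Let Assumption \ref{assum} hold, and let $\beta\in(0,1]$ satisfy $\Sf\preceq2\beta\cP$ and $\Sh\preceq2\beta\cQ$. If $0<\rho<2-\beta$, then $\sum_k\xi_k<+\infty$ and $\{\omega^k\}$ converges to a point of $\mathbb W^*$. In particular, this holds for every $\rho\in(0,3/2)$.
\end{corollary}
\begin{proof}
We have $\xi_k\le2\beta R_k$, so \eqref{desc} gives $\Psi_k-\Psi_{k+1}\ge(2-\rho-\beta)R_k$. Thus $\{R_k\}$ and $\{\xi_k\}$ are summable, and Theorem \ref{main}(b) applies. Since $\cS,\cT\succeq0$, one may always take $\beta=1/2$.
\end{proof}

Sections \ref{sec2} and \ref{sec3} use $\cS,\cT\succeq0$ only through $\Sf\preceq2\cP$ and $\Sh\preceq2\cQ$. The first assertion of the corollary therefore remains true for indefinite $\cS$ and $\cT$. With $\rho=1$ it recovers the convergence proved in \cite{ZLZ} under the block condition of \cite[Proposition 3.4]{ZLZ}.

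For $\rho$ close to $2$, the summability condition cannot be omitted. The example below adapts the roots-of-unity construction that Goujaud et al.\ \cite{GTD} used for the heavy-ball method.

\begin{example}\label{ex}
Take $\mathbb X=\mathbb Z=\mathbb C\cong\mathbb R^2$, $\mathbb Y=\mathbb R$, $\cA=\cI$, $\cB=0$, $c=0$, and let $f_2,h_1,h_2$ vanish. Put
\[
\zeta:=e^{2\pi i/3},\qquad \alpha:=(\zeta-1)/\rho,\qquad g:=-\alpha-2(1+\alpha)^2/\alpha .
\]
Let $K$ be the equilateral triangle with vertices $(1-g)\zeta^j$, $j=0,1,2$, and let $f_1:=\frac12\dist(\cdot,K)^2$. This function is convex, and its gradient $x-\Pi_K(x)$ is $1$-Lipschitz, where $\Pi_K$ is the projection onto $K$. Choose $\sigma=2$, $\Sf=\cI$ and $\cT=\cI$, and let $\cS,\Sigma_{f_1},\Sh,\Sigma_{h_1}$ be zero. Then $0\in\mathbb W^*$, and all hypotheses of \cite[Theorem 3.1]{LZX} other than summability hold.

At $\rho=2$ one computes $g=\frac14-\frac{\sqrt3}{12}i$ and $(1-g)/g=2+\sqrt3\,i$. By continuity, the angle between $g$ and $1-g$ is less than $\pi/3$ for all $\rho<2$ close enough to $2$. For these $\rho$, the vector $g$ lies in the normal cone of $K$ at the vertex $1-g$. Hence $\Pi_K(1)=1-g$ and, by symmetry, $\nabla f_1(\zeta^k)=g\zeta^k$. The algorithm leaves $y$ constant and otherwise reduces to
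\[
z^k=\tz^k+2x^k,\quad \nabla f_1(\tx^k)+z^k+p^k=0,\quad \tx^{k+1}=\tx^k+\rho p^k,\quad \tz^{k+1}=\tz^k+2\rho x^k .
\]
These equations are satisfied by
\[
\tx^k=\zeta^k,\qquad x^k=(1+\alpha)\zeta^k,\qquad \tz^k=\frac{2(1+\alpha)}{\alpha}\zeta^k,\qquad z^k=\frac{2(1+\alpha)^2}{\alpha}\zeta^k .
\]
Since $\alpha$ is not real, $1+\alpha\neq0$. So $\{x^k\}$ has period three and does not converge.
\end{example}

\section{Concluding remarks}\label{sec5}
Both parts of the convergence theorem for G-ADMM-M follow from the identity \eqref{key}, the monotonicity of subdifferentials and the inequality \eqref{grad}. The only positive definiteness needed is $\cF\succ0$ and $\cH\succ0$, which the algorithm already requires. Corollary \ref{cor} and Example \ref{ex} show that the largest $\bar\rho$ such that summability is automatic for all $\rho<\bar\rho$ lies in $[3/2,2)$. We have not determined its value.

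\end{document}
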